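# Frontier estimation under unknown symmetric noise: a minimum distance approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric estimators of a stochastic frontier usually rest on a known or Gaussian noise distribution. We ask what can be learned when, among the firms using inputs at most $x$, the noise is only known to be symmetric and independent of the output. The output distribution is then not identified. We show that, if it is bounded, the sum of its two support endpoints is identified. Hence so is the frontier, when outputs are nonnegative and can be arbitrarily close to zero. Among monotone probability-weighted moments, only combinations of the mean and the frontier are identified, which excludes every robust frontier of order $m\ge2$.

For estimation, outputs are assumed to have a known bound, and mass at least of order $t^a$ and $t^\rho$ within distance $t$ of zero and of the frontier, with $\rho\ge1$. A minimum distance estimator then converges at the rate $(\log\log n)^4/(\log n)^2$ under every symmetric noise. This rate is minimax even for a known Gaussian noise. If the noise is ordinary smooth of order $b>1$ and the output law has $s\le\min(a,\rho)$ derivatives of finite total variation, the minimax rate is $n^{-1/(2(a+\rho-s+b)-1)}$, against $n^{-1/(2(\rho+b)-1)}$ for a known noise, both up to a logarithmic factor. The lower bounds hold for suitable class constants.

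*Keywords:* Deconvolution, Identification, Minimax rate, Probability-weighted moment, Stochastic frontier, Symmetric noise.

*JEL:* C13, C14

## 1. Introduction

### 1.1. Frontier estimation with a specified noise

A firm uses inputs $X_j\in\mathbb R_+^p$ to produce an output $Y_j=\varphi(X_j)-U_j\ge0$, where $\varphi$ is the production frontier and $U_j\ge0$ is the inefficiency. One observes $X_j$ and
$$Z_j=Y_j+\varepsilon_j .$$
Following Cazals *et al.* (2002), $\varphi(x)$ is the right endpoint of the law of $Y$ given $X\le x$. Let $S$ be the survival function of that law and $F_X(x)=\mathbb P(X\le x)$. Daouia *et al.* (2020) approach $\varphi(x)$ through the partial frontiers
$$\varphi_m(x)=\int_0^\infty\big\{1-[1-F_X(x)S(y)]^m\big\}\,dy, \tag{1}$$
which increase to $\varphi(x)$ as $m\to\infty$. They estimate $S$ by Tikhonov deconvolution, then $\varphi_m(x)$, and finally $\varphi(x)$. The first step requires the noise density to be known.

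Some restriction on the noise is unavoidable (Hall and Simar, 2002), and most of the literature takes it to be Gaussian. With known variance, Goldenshluger and Tsybakov (2004) and Brunel *et al.* (2021) estimate an endpoint at the rate $(\log n)^{-1/2}$, or $\log\log n/\sqrt{\log n}$ when the mass near the endpoint is only bounded between two powers. An unknown variance is treated by Schwarz and Van Bellegem (2010), Kneip *et al.* (2015) and Bertrand *et al.* (2019).

### 1.2. Frontier estimation with an unspecified noise

Two papers assume only that the noise is symmetric, and both compensate by restricting the shape of the latent law. Delaigle and Hall (2016) recover that law from its phase function under an indecomposability condition. Florens *et al.* (2020) recover a boundary from odd cumulants, working with families of laws that these cumulants determine. In another direction, Gassiat *et al.* (2022) and Capitao-Miniconi *et al.* (2023) allow an arbitrary noise, but need a multivariate signal with dependent blocks and independent noise blocks. The latter estimate a compact support at the rate $1/\log n$, up to powers of $\log\log n$.

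The model of Daouia *et al.* (2020) has two features that this literature does not exploit. The noise is added to a nonnegative output rather than to its logarithm, so the latent variable is bounded on both sides. Moreover, conditioning on $X\le x$ brings in the smallest firms, so the lower bound zero is naturally approached. This raises our question: *can the known floor of the output distribution replace knowledge of the noise?*

For an independent symmetric noise, the answer is yes for the full frontier and no for the partial frontiers of order $m\ge2$. The usual order of difficulty is thus reversed, and $\varphi(x)$ has to be estimated without passing through $S$ or $\varphi_m(x)$. We do this by minimum distance, under power-law lower bounds on the mass near zero and near the frontier. The resulting rate, $(\log\log n)^4/(\log n)^2$, holds for every symmetric noise. It is faster than the Gaussian rates quoted above, which do not use a floor. For ordinary smooth noise we find the exact polynomial exponent, and with it the price of not knowing the noise. We are not aware of earlier results identifying the frontier under an unspecified symmetric noise from support conditions alone.

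Section 2 treats identification and defines the estimator. Section 3 gives its properties and the lower bounds. Section 4 concludes. Proofs and examples are in the Appendix.

## 2. Identification and minimum distance

Fix $x$ with $F_X(x)>0$. Let $Q$, $N$ and $P$ be the laws of $Y$, $\varepsilon$ and $Z$ given $X\le x$. For a measure $\mu$, let $\check\mu$ be its image under $y\mapsto-y$. For a compactly supported law $R$, let $\underline e(R)$ and $\overline e(R)$ be the endpoints of its support, so that $\varphi(x)=\overline e(Q)<\infty$. We use three conditions.

**(C.1)** $\varepsilon$ is independent of $Y$ given $X\le x$, so that $P=Q*N$.

**(C.2)** $N$ is symmetric: $\check N=N$.

**(C.3)** $\underline e(Q)=0$.

Condition (C.1) is that of Daouia *et al.* (2020). Under (C.2), the noise need not have a density, any moment, or a nonvanishing characteristic function. Condition (C.3) holds if the support of $(X,Y)$ is the whole freely disposable production set. It also holds if the firms with $X\le x$ include arbitrarily small ones and the frontier tends to zero with the inputs.

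### 2.1. The full frontier

Call two compactly supported laws $Q$ and $R$ *equivalent* if $Q*N=R*N'$ for some symmetric laws $N$ and $N'$. A functional is *identified* if it takes the same value at equivalent laws of the model. The following identity removes the competing noise $N'$. It is a quantitative form of the phase-function argument of Delaigle and Hall (2016).

**Lemma 1.** *Let $N,N'$ be symmetric. Put $\mu=Q*N-R*N'$, $A=Q*\check R$ and $D=A-\check A$. Then*
$$N*D=\mu*\check R-\check\mu*R. \tag{2}$$

**Theorem 1.** *Two compactly supported laws $Q$ and $R$ are equivalent if and only if $Q*\check R$ is symmetric. In that case they have the same mean, and*
$$\underline e(Q)+\overline e(Q)=\underline e(R)+\overline e(R).$$
*Hence $\varphi(x)$ is identified under* (C.1)–(C.3).

**Remark 1.** [Role of the conditions] Without (C.3), the sum $\theta=\underline e(Q)+\overline e(Q)$ is still identified, and $Y\ge0$ gives $\theta/2\le\varphi(x)\le\theta$. Both bounds can be attained, since a uniform $P$ on $[0,\theta]$ may be read as a constant plus noise or as free of noise. Symmetry cannot be weakened to a zero mean. Indeed, any $Q$ and $R$ with equal means give the same $P$ when each is convolved with the centred version of the other.

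### 2.2. The partial frontiers

For a nondecreasing $H:[0,1]\to\mathbb R$ with $H(0)=0$, consider the probability-weighted moment
$$T_H(Q)=\int_0^\infty H(S(y))\,dy .$$
The choice $H(u)=1-[1-F_X(x)u]^m$ gives (1), and $H(u)=1-(1-u)^m$ gives the order-$m$ frontier of Cazals *et al.* (2002). The choice $H(u)=\mathbb 1(u>1-\alpha)$ gives the quantile frontier of Aragon *et al.* (2005), and $H(u)=\mathbb 1(u>0)$ gives $\varphi(x)$.

**Theorem 2.** *Under* (C.1)–(C.3), *$T_H$ is identified if and only if $H$ is affine on $(0,1)$. In that case $T_H$ is a linear combination of $\mathbb E(Y|X\le x)$ and $\varphi(x)$. In particular, no frontier of order $2\le m<\infty$ and no quantile frontier of order $0<\alpha<1$ is identified.*

### 2.3. Minimum distance estimation

From now on an upper bound on the output is known, and units are chosen so that it equals 1. We condition on the indicators $\mathbb 1(X_j\le x)$ and write $n$ for the number of firms with $X_j\le x$. Their observed outputs are i.i.d. with law $P$ and empirical law $\widehat P$.

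For a finite signed measure $\mu$, let $\|\mu\|_{TV}$ be its total variation. With $I$ ranging over all intervals, put
$$\|\mu\|_*=\sup_I|\mu(I)|,\qquad \|\mu\|_n=\sup_I\frac{|\mu(I)|}{w_n(|I|)},\qquad w_n(t)=\min\{1,\max(t,n^{-1/2})\}^{1/2}.$$
Both norms are invariant under translation and reflection, so both satisfy $\|\mu*\lambda\|\le\|\mu\|\,\|\lambda\|_{TV}$. Also $\|\mu\|_*\le\|\mu\|_n\le n^{1/4}\|\mu\|_*$.

Fix $a>0$, $\rho\ge1$, an integer $0\le s\le\min(a,\rho)$, and constants $c>0$, $L\ge1$. Let $\mathcal Q$ be the class of laws $R$ on $[0,1]$ satisfying the following two conditions.

**(H.1)** $R([0,t])\ge ct^a$ and $R([\overline e(R)-t,\overline e(R)])\ge ct^\rho$ for $0<t\le1$.

**(H.2)** The distributional derivative $R^{(s)}$ is a measure with $\|R^{(s)}\|_{TV}\le L$.

Condition (H.1) quantifies (C.3). Its second half is a one-sided version of Condition (K.3) of Daouia *et al.* (2020). A constraint on the mass near the frontier is also used by Ben-Moshe and Genesove (2025), in a parametric fit. Condition (H.2) is void for $s=0$, and for $s=1$ it asks for a density of bounded variation.

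Let $(\widehat Q,\widehat N)$ minimize, up to $1/n$, the criterion
$$\|\widehat P-R*N'\|_n\qquad\text{over }R\in\mathcal Q\text{ and all symmetric laws }N', \tag{3}$$
and set $\widehat\varphi(x)=\overline e(\widehat Q)$. A universally measurable choice exists by the Jankov–von Neumann theorem. The estimator involves no bandwidth and no information on the noise beyond symmetry. Note that $\widehat Q$ need not approach $Q$.

## 3. Properties of the estimated frontier

Throughout, $C$ denotes a constant that depends only on the parameters of the classes involved and may change between occurrences. For a class $\mathcal N$ of noise laws, the minimax risk is
$$\mathcal R_n(\mathcal N)=\inf_{\widetilde\varphi}\ \sup_{Q\in\mathcal Q,\,N\in\mathcal N}\big\{\mathbb E|\widetilde\varphi-\varphi(x)|^2\big\}^{1/2}.$$
Our lower bounds also apply to estimators that use the inputs and the remaining firms. To see this, take $X$ independent of $(Y,\varepsilon)$ given $X\le x$, and keep the rest of the joint law fixed.

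### 3.1. Consistency

Consistency needs neither (H.1) nor (H.2). For $t>0$ put
$$\Lambda_t(R)=\frac1t\log\frac{\int e^{ty}\,dR(y)}{\int e^{-ty}\,dR(y)}.$$
By Theorem 1, $\Lambda_t$ is identified. Under (C.3), $\Lambda_t(Q)\to\varphi(x)$ as $t\to\infty$, so these functionals can take over the role of the partial frontiers.

**Theorem 3.** *Assume* (C.1)–(C.2), *with $Q$ any law on $[0,1]$. Let $\widetilde Q$ be obtained from (3) with $R$ ranging over all laws on $[0,1]$. Then $\Lambda_{\sqrt{\log n}}(\widetilde Q)\to\underline e(Q)+\overline e(Q)$ almost surely. Under* (C.3) *the limit is $\varphi(x)$.*

Let $\mathcal N(\kappa)$ be the class of symmetric laws whose characteristic function satisfies $\int_{-1}^1|\psi_N(t)|^2dt\ge\kappa$. Every symmetric law belongs to $\mathcal N(\kappa)$ for some $\kappa>0$. The proof of Theorem 3 rests on the next lemma. It uses polynomial extrapolation from low frequencies, in the spirit of Meister (2007) and Gassiat *et al.* (2022).

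**Lemma 2.** *Let $Q,R$ be laws on $[0,1]$, $N\in\mathcal N(\kappa)$, $N'$ symmetric, and $\|Q*N-R*N'\|_*\le\xi$. If $k\ge1$ and $(k!)^4\xi\le1$, then*
$$\Big|\int y^j\,dD(y)\Big|\le C^k/k!,\qquad 0\le j\le k.$$

### 3.2. Quadratic risk under arbitrary symmetric noise

Put $\Omega(\xi)=\{\log\log(1/\xi)\}^4/\{\log(1/\xi)\}^2$ and $r_n=\Omega(1/n)$.

**Theorem 4.** *(i) For all large $n$,*
$$\sup_{Q\in\mathcal Q,\,N\in\mathcal N(\kappa)}\mathbb E|\widehat\varphi(x)-\varphi(x)|^2\le Cr_n^2 .$$
*(ii) Let $s<\rho$, with $c$ small enough and $L$ large enough. For any fixed centred Gaussian law $N_\sigma$ with $\sigma>0$, we have $\mathcal R_n(\{N_\sigma\})\ge r_n/C$ for all large $n$.*

Thus knowing that the noise is Gaussian, and knowing its variance, does not improve the minimax rate. Part (i) follows from a stability inequality.

**Lemma 3.** *In the setting of Lemma 2, if $Q,R\in\mathcal Q$ and $\xi$ is small enough, then $|\overline e(Q)-\overline e(R)|\le C\,\Omega(\xi)$.*

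**Remark 2.** [Unknown constants] The rate $r_n$ does not require knowledge of $(a,\rho,c)$. Let $\mathcal Q_j$ be the class with $a=\rho=j$, $c=1/j$ and $s=0$. These classes increase with $j$. Choose the least $j$ for which some $R\in\mathcal Q_j$ and some symmetric $N'$ satisfy $\|\widehat P-R*N'\|_*\le n^{-3/8}$, and report $\overline e(R)$ (or 0 if there is none). If $Q\in\mathcal Q_{j_0}$, then on the event (A.1) below the chosen $R$ lies in $\mathcal Q_{j_0}$, and Lemma 3 applies.

**Remark 3.** [Source conditions] Part (ii) does not contradict the polynomial rates of Daouia *et al.* (2020), which are derived under a source condition that we do not impose. For Gaussian noise and a source index $\beta\ge1$, that condition makes $S$ real-analytic on $(0,\infty)$, which excludes a finite positive frontier.

### 3.3. Quadratic risk under ordinary smooth noise

Fix $b>1$, and let $\Gamma_b$ be the law with characteristic function $(1+t^2)^{-b/2}$. Let $\mathcal N_b$ be the class of symmetric laws satisfying the following condition, for a given $M\ge1$.

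**(K.1)** $N$ has a density bounded by $M$, and $N*\lambda=\Gamma_b$ for some signed measure $\lambda$ with $\|\lambda\|_{TV}\le M$.

This is a form of ordinary smoothness of order $b$; see Appendix A.2 for examples. Put
$$q=a+\rho-s+b,\qquad q_0=\rho+b .$$

**Theorem 5.** *Let $c$ be small enough and $L,M$ large enough. For all large $n$,*
$$n^{-1/(2q-1)}/C\ \le\ \mathcal R_n(\mathcal N_b)\ \le\ C(\log n/n)^{1/(2q-1)}, \tag{4}$$
$$n^{-1/(2q_0-1)}/C\ \le\ \mathcal R_n(\{\Gamma_b\})\ \le\ C(\log n/n)^{1/(2q_0-1)}. \tag{5}$$
*The upper bound in (4) is attained by $\widehat\varphi(x)$, which uses neither $b$ nor $M$. The upper bound in (5) holds for any known $N\in\mathcal N_b$. Neither upper bound needs the restriction on $c,L,M$.*

For $\rho=1$, the exponent in (5) is the one found by Neumann (1997) for locating a jump under a known noise. The upper bounds follow from a second stability inequality.

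**Lemma 4.** *Let $Q,R\in\mathcal Q$, $N\in\mathcal N_b$, $N'$ symmetric, $\mu=Q*N-R*N'$ and $\Delta=|\overline e(Q)-\overline e(R)|$. Then $\Delta^q\le C\|\mu\|_*$. If $\Delta\ge n^{-1/2}$, then also $\Delta^{q-1/2}\le C\|\mu\|_n$. When $N'=N$, both statements hold with $q_0$ in place of $q$.*

**Remark 4.** [The price of an unknown noise] Ignorance of the noise has the same effect as raising the frontier exponent from $\rho$ to $\rho+(a-s)$. If $s=a$, it costs at most a logarithmic factor. This covers the standard case $a=s=1$, where the output density has bounded variation and is positive at zero. If $s<a$, it costs a power of $n$. The least favourable laws then have an interior singularity sharper than the one at the floor. A small symmetric change in the noise copies this singularity to an end of the support, where it imitates a shift of the endpoint.

### 3.4. Confidence intervals and outliers

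Suppose that a fraction at most $\eta\ge0$ of the $n$ observed outputs has been replaced by arbitrary values, and let $\widetilde P$ be the resulting empirical law. Put $\xi=\eta+\sqrt{2\log(2/\alpha)/n}$. Let $J_n$ be the convex hull of
$$\{\overline e(R):\ R\in\mathcal Q,\ \|\widetilde P-R*N'\|_*\le\xi\text{ for some symmetric }N'\}.$$
The robustness of such constructions is classical (Donoho and Liu, 1988).

**Theorem 6.** *Let $Q\in\mathcal Q$ and let $N$ be any symmetric law. For every $n$, with probability at least $1-\alpha$, the following statements hold together:*

*(i) $\varphi(x)\in J_n$;*

*(ii) $|J_n|\le C\,\Omega(\xi)$ if $N\in\mathcal N(\kappa)$ and $\xi$ is small enough;*

*(iii) $|J_n|\le C\xi^{1/q}$ if $N\in\mathcal N_b$.*

## 4. Conclusions

When nonnegative outputs reach down to zero, symmetry of an independent noise is enough to identify the production frontier, although it identifies none of the usual robust approximations to it. Over the classes considered, ignorance of the noise leaves the Gaussian minimax rate unchanged. For ordinary smooth noise, it adds $a-s$ to the frontier exponent.

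Three limitations remain. The bounds in Theorem 5 differ by a logarithmic factor. The polynomial rate is obtained with the constants of $\mathcal Q$ known. Finally, the criterion (3) is convex in $R$ and in $N'$ separately but not jointly, and we have not studied its numerical minimization.

## Appendix

### A.1. Proofs

We use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) in the form $\mathbb P(\|\widehat P-P\|_*>t)\le2e^{-nt^2/2}$. In particular, the event
$$\|\widehat P-P\|_*\le n^{-3/8} \tag{A.1}$$
fails with probability at most $2e^{-n^{1/4}/2}$. Since the true pair is admissible in (3),
$$\|P-\widehat Q*\widehat N\|_n\le2\|\widehat P-P\|_n+1/n. \tag{A.2}$$
On (A.1), the right side is at most $3n^{-1/8}$. The same holds for the fit in Theorem 3.

**Proof of Lemma 1.** By symmetry of $N$ and $N'$,
$$\mu*\check R=N*A-R*\check R*N',\qquad \check\mu*R=N*\check A-R*\check R*N'.$$
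Subtracting gives (2). ∎

**Proof of Theorem 1.** If $\mu=0$, then $N*D=0$ by (2). Since $\psi_N\ne0$ near the origin, the Fourier transform of $D$ vanishes there. This transform is entire, so $D=0$.

Conversely, if $A$ is symmetric, then $N=R*\check R$ and $N'=A$ are symmetric and $Q*N=R*N'$.

A symmetric $A$ has mean zero, so $Q$ and $R$ have equal means. It also satisfies $\overline e(A)=\overline e(\check A)$, which reads $\overline e(Q)-\underline e(R)=\overline e(R)-\underline e(Q)$. ∎

**Proof of Theorem 2.** Under (C.3), $0<S<1$ on $(0,\varphi(x))$. If $H(u)=c_1u+c_2$ on $(0,1)$, then $T_H=c_1\mathbb E(Y|X\le x)+c_2\varphi(x)$, which is identified by Theorem 1.

Conversely, suppose that $T_H$ is identified. Take a partition $0=u_0<\dots<u_J=1$, and let $Q^0$ put mass $u_i-u_{i-1}$ at $3(J-i)$, for $1\le i\le J$. For $v\in\{1/2,3/4\}$, let $K_v$ put masses $1-v$, $2v-1$, $1-v$ at $0,1,2$. The two laws $Q^0*K_v$ satisfy (C.3). They are equivalent by Theorem 1, because $Q^0*\check Q^0$ and $K_{1/2}*\check K_{3/4}$ are symmetric.

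On the three unit intervals following $3(J-i)$, the survival function of $Q^0*K_v$ equals, in turn,
$$u_{i-1}+v(u_i-u_{i-1}),\qquad u_{i-1}+(1-v)(u_i-u_{i-1}),\qquad u_{i-1}.$$
Equating the two values of $T_H$ gives $\sum_i d_H(u_{i-1},u_i)=0$, where
$$d_H(u,u')=H\Big(\frac{3u+u'}4\Big)+H\Big(\frac{u+3u'}4\Big)-2H\Big(\frac{u+u'}2\Big).$$
Comparing two partitions that differ by one point, we obtain
$$d_H(u,u'')=d_H(u,u')+d_H(u',u''),\qquad 0\le u<u'<u''\le1.$$

Let $H_\delta$ be the convolution of $H$ with a smooth probability density supported in $[-\delta,\delta]$. On $[\delta,1-\delta]$ it inherits this additivity, and $d_{H_\delta}(u,u')=O(|u'-u|^2)$. Splitting an interval into $k$ equal parts and letting $k\to\infty$ shows that $d_{H_\delta}=0$. Dividing by $|u'-u|^2$ and letting $u'\to u$ gives $H_\delta''=0$. As $\delta\to0$, we find that $H$ agrees almost everywhere with an affine function. Being monotone, it is affine on $(0,1)$. ∎

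**Proof of Lemma 2.** The function $G(y)=D((-\infty,y])$ is supported in $[-1,1]$ and bounded by 1. By (2), $\|N*G\|_\infty\le2\xi$, and clearly $\|N*G\|_1\le2$. Writing $\mathcal FG$ for the Fourier transform, Plancherel's identity gives
$$\int|\psi_N\,\mathcal FG|^2\le8\pi\xi .$$
The set $\{t\in[-1,1]:|\psi_N(t)|^2\ge\kappa/4\}$ has measure at least $\kappa/2$. By Markov's inequality, it contains a set $E$ of measure at least $\kappa/4$ on which $|\mathcal FG|\le C\sqrt\xi$.

Let $\pi_k$ be the Taylor polynomial of $\mathcal FG$ at zero, of degree $2k-1$. On $[-1,1]$ we have $|\mathcal FG-\pi_k|\le2/(2k)!$. We use two classical facts about a polynomial $\pi$ of degree at most $d$ (Borwein and Erdélyi, 1995). First, Remez's inequality gives $\max_{[-1,1]}|\pi|\le(8/|E|)^d\sup_E|\pi|$; for complex coefficients, apply it to the real parts of $e^{i\theta}\pi$. Second, every coefficient of $\pi$ is at most $3^d\max_{[-1,1]}|\pi|$ in modulus.

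The $j$th coefficient of $\pi_k$ has modulus $|\int y^jG|/j!$. Hence, for $j<k$,
$$\Big|\int y^jG(y)\,dy\Big|\le k!\,C^k\big\{\sqrt\xi+1/(2k)!\big\}\le2C^k/k!,$$
because both $\sqrt\xi$ and $1/(2k)!$ are at most $(k!)^{-2}$. To conclude, use $D(\mathbb R)=0$ and $\int y^jdD=-j\int y^{j-1}G$. ∎

**Proof of Theorem 3.** By the Borel–Cantelli lemma, (A.1) holds eventually, almost surely. Apply Lemma 2 with $R=\widetilde Q$, $\xi=3n^{-1/8}$ and the largest admissible $k$, so that $k\asymp\log n/\log\log n$. For $t=\sqrt{\log n}$, a Taylor expansion gives
$$\Big|\int e^{ty}dD\Big|\le e^t\Big\{\frac{C^k}{k!}+\frac{2t^{k+1}}{(k+1)!}\Big\}=o(e^{-t}),$$
since $t=o(k)$. Both $\int e^{ty}dA$ and $\int e^{ty}d\check A$ are at least $e^{-t}$, so their ratio tends to 1. The logarithm of this ratio equals $t\{\Lambda_t(Q)-\Lambda_t(\widetilde Q)\}$. Finally, $\Lambda_t(Q)\to\overline e(Q)+\underline e(Q)$. ∎

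For $Q,R\in\mathcal Q$, the laws $A$ and $\check A$ are supported in $[-1,1]$ and have right endpoints $\overline e(Q)$ and $\overline e(R)$. By (H.1), each of them, say $A'$, satisfies
$$A'\big([\overline e(A')-t,\overline e(A')]\big)\ge c^2(t/2)^{a+\rho},\qquad0<t\le1. \tag{A.3}$$

**Proof of Lemma 3.** Let $k$ be the largest integer with $(k!)^4\xi\le1$, so that $k\asymp\log(1/\xi)/\log\log(1/\xi)$. Exchanging $A$ and $\check A$ if necessary, write $\overline e(\check A)=e$ and $\overline e(A)=e+\Delta$, with $0<\Delta\le1$.

Let $\pi(y)=T_k(y-e+1)$, where $T_k$ is the Chebyshev polynomial. The absolute values of the coefficients of $\pi$ sum to at most $6^k$. By Lemma 2, $|\int\pi\,dD|\le1$ when $\xi$ is small.

Now $|\pi|\le1$ on $[-1,e]$, and $\pi$ is positive and increasing beyond $e$. Moreover,
$$\pi(e+\Delta/2)\ge\tfrac12(1+\sqrt\Delta)^k\ge\tfrac12\,2^{k\sqrt\Delta}.$$
Using (A.3) with $t=\Delta/2$, we get
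$$-1+\tfrac12c^2(\Delta/4)^{a+\rho}\,2^{k\sqrt\Delta}\le\int\pi\,dA\le1+\int\pi\,d\check A\le2 .$$
Hence either $\Delta\le k^{-2}$ or $k\sqrt\Delta\le C\log k$. In both cases $\Delta\le C\,\Omega(\xi)$. ∎

**Proof of Lemma 4.** Differentiate (2) $s$ times and convolve with $\lambda$. For either norm, the measure $\nu=\Gamma_b*D^{(s)}$ satisfies
$$\|\nu\|\le2LM\|\mu\|. \tag{A.4}$$

Fix $g\in C_c^\infty(-1,1)$ with $g^{(s)}\ge0$ on $[-1,0]$ and $g^{(s)}\ge1$ on $[-1/2,0]$. For instance, integrate a suitable nonnegative bump $s$ times and cut the result off inside $(0,1)$. Let $e=\max\{\overline e(Q),\overline e(R)\}$, $h=\Delta>0$ and $g_h(y)=g((y-e)/h)$. Neither $A$ nor $\check A$ charges $(e,\infty)$, and one of them does not charge $(e-h,\infty)$. By (A.3),
$$\Big|\int g_h\,dD^{(s)}\Big|=h^{-s}\Big|\int g^{(s)}\Big(\frac{y-e}h\Big)dD(y)\Big|\ge c^2\,4^{-a-\rho}\,h^{a+\rho-s}. \tag{A.5}$$

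We can write $g_h=\Gamma_b*u$, where $u(y)=h^{-b}u_h((y-e)/h)$ and $\mathcal Fu_h(t)=(h^2+t^2)^{b/2}\mathcal Fg(t)$. Since $b>1$, the function $t\,\mathcal Fu_h(t)$ and its second derivative are bounded in $L^1$, uniformly in $0<h\le1$. Therefore $|u_h'(v)|\le C/(1+v^2)$. By Fubini's theorem,
$$\int g_h\,dD^{(s)}=\int u\,d\nu=-\int_e^\infty u'(y)\,\nu([e,y])\,dy+\int_{-\infty}^eu'(y)\,\nu([y,e))\,dy .$$
This is at most $Ch^{-b}\|\nu\|_*$ in modulus. If $h\ge n^{-1/2}$, then $w_n(h|v|)\le h^{1/2}(1+|v|)^{1/2}$, so it is also at most $Ch^{1/2-b}\|\nu\|_n$. Combining these bounds with (A.4) and (A.5) proves the first two claims.

If $N'=N$, then $\Gamma_b*(Q-R)=\lambda*\mu$. Repeat the argument with $Q-R$ in place of $D$, with $s=0$, and with (H.1) in place of (A.3). ∎

**Proof of the upper bounds in Theorems 4 and 5.** The loss never exceeds 1. Theorem 4(i) therefore follows from (A.1), (A.2) and Lemma 3.

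For Theorem 5, $P$ has a density bounded by $M$. Split the line into $n$ intervals of probability $1/n$. By Bernstein's inequality, with probability at least $1-n^{-2}$, all unions $I$ of consecutive cells satisfy
$$|\widehat P(I)-P(I)|\le C\big\{\sqrt{P(I)\log n/n}+\log n/n\big\}.$$
Any interval lies between two such unions, possibly empty, whose probabilities differ by at most $2/n$. So the bound extends to all intervals. Since $P(I)\le Mw_n(|I|)^2$ and $w_n\ge n^{-1/4}$, we obtain $\|\widehat P-P\|_n\le C\sqrt{\log n/n}$.

Now (A.2) and Lemma 4 give the upper bound in (4); the term $n^{-1/2}$ is negligible because $2q-1>2$. For (5), fix $N'=N$ in (3) and use the last claim of Lemma 4. ∎

**Proof of Theorem 6.** With probability at least $1-\alpha$, $\|\widetilde P-P\|_*\le\xi$. The true pair is then admissible, which gives (i). Every admissible pair satisfies $\|P-R*N'\|_*\le2\xi$, so Lemmas 3 and 4 give (ii) and (iii). ∎

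For the lower bounds we use the two-point method (Tsybakov, 2009, Theorem 2.2). Suppose that two admissible models have frontiers a distance $h$ apart and observable laws $P_0$ and $P_1$. If $n\|P_0-P_1\|_{TV}\to0$, or if $n\chi^2(P_0,P_1)$ is bounded, then the minimax risk is at least $h/C$.

A Beta law *with exponents $(r,r')$* on $[y_0,y_1]$ has density proportional to $(y-y_0)^{r-1}(y_1-y)^{r'-1}$. Its $s$th derivative is a finite measure when $s\le\min(r,r')$. Its Fourier transform is $O((1+|t|)^{-\min(r,r')})$ (Erdélyi, 1956).

**Proof of Theorem 4(ii).** We match moments, as in Cai and Low (2011). Put
$$k=\Big\lceil\frac{3\log n}{\log\log n}\Big\rceil,\qquad h=\Big\{\frac{(\rho-s)\log k}{4k}\Big\}^2\asymp r_n,\qquad y^*=\tfrac12+h .$$
Let $y_0,\dots,y_k$ be the extremal points of $T_k(8y-3)$ in $[1/4,1/2]$, and let $\ell_j$ be their Lagrange polynomials. The measure $\tau=\delta_{y^*}-\sum_j\ell_j(y^*)\delta_{y_j}$ annihilates all polynomials of degree at most $k$. Since $\ell_j(y^*)$ has the sign of $T_k(8y_j-3)$,
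$$\|\tau\|_{TV}=1+T_k(1+8h)\le1+e^{4k\sqrt h}\le2k^{\rho-s}.$$

Let $B$ be the Beta law with exponents $(a,\rho)$ on $[0,1/2]$, and $B_h$ the one with exponents $(\rho,\rho)$ on $[-h,0]$. Write $\tau=\tau^+-\tau^-$ for the Jordan decomposition and $\epsilon=h^\rho\|\tau\|_{TV}/2$. Define
$$Q_0=(1-\epsilon)B+h^\rho\,\tau^-*B_h,\qquad Q_1=(1-\epsilon)B+h^\rho\,\tau^+*B_h .$$
We have $\epsilon h^{-s}\le(hk)^{\rho-s}\to0$. So these are probability laws, and they satisfy (H.2) for $L$ large. Their right endpoints are $1/2$ and $y^*$.

Both laws inherit (H.1) from $B$, except at the right endpoint of $Q_1$. There, the term $h^\rho\delta_{y^*}*B_h$ supplies mass at least $t^\rho/C$ for $t\le2h$, and $B$ does so for $t>2h$. Thus $Q_0,Q_1\in\mathcal Q$ for $c$ small.

The first $k$ moments of $Q_0$ and $Q_1$ agree, and the others differ by at most 1. Expand the shifted Gaussian density in Hermite polynomials and apply the Cauchy–Schwarz inequality. This gives
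$$\|(Q_1-Q_0)*N_\sigma\|_{TV}^2\le\sum_{j>k}\frac{\sigma^{-2j}}{j!}=n^{-3+o(1)},$$
and the two-point bound applies. ∎

**Proof of the lower bounds in Theorem 5.** The density $\gamma$ of $\Gamma_b$ is a multiple of $|z|^{(b-1)/2}K_{(b-1)/2}(|z|)$, where $K$ is the modified Bessel function. It is continuous and positive. The standard asymptotics of $K$ give
$$\gamma(z+y)\le C\gamma(z)\quad(|y|\le2),\qquad|\gamma^{(j)}(z)|\le C_j\gamma(z)\quad(|z|\ge1). \tag{A.6}$$
Put $r_0=\min(a,\rho)$, $r_1=\max(a,\rho)\ge1$, $d=1/4$, $\ell=d/(2s+2)$ and $h=n^{-1/(2q-1)}$. Fix an integer $J\ge r_0+b$.

*(i) The perturbation.* Choose a function $\omega$ supported in $[-2,1]$, smooth on $(-\infty,1)$ and nonnegative on $[-1,1]$, such that
$$\omega(v)=(1-v)^{r_1-1}\ \text{ on }[0,1),\qquad\int v^j\omega(v)\,dv=0\ \text{ for }0\le j<J.$$
The moments can be adjusted inside $(-2,-1)$. The function $\omega$ is bounded, and $\omega^{(s)}$ is a finite measure because $s\le r_1$.

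Let $\zeta_+$ have density $\epsilon h^{r_1-1}\omega((y-d)/h)$, where $\epsilon>0$ is a small constant. Put
$$\zeta=\zeta_++(-1)^s\check\zeta_+,\qquad\nu=(-\ell)^s\zeta^{(s)}.$$
Then $\nu$ is symmetric, has total mass zero, and satisfies $\|\nu\|_{TV}\le C\epsilon h^{r_1-s}\le C\epsilon$.

*(ii) Two latent laws.* Let $B$ be the Beta law with exponents $(r_0,r_1)$ on $[-2d,d]$. Let $V$ be the $s$-fold convolution of the uniform law on $[-\ell,0]$, with $V=\delta_0$ if $s=0$. Define
$$R_0=\tfrac12(B+V),\qquad R_1=R_0+\tfrac12V*\nu .$$
Then
$$R_0*(\delta_0+\nu)-R_1=\tfrac12B*\nu. \tag{A.7}$$

Since $V*\nu=(\delta_0-\delta_{-\ell})^{*s}*\zeta$, this measure is $\zeta_+$ plus finitely many multiples of translates of $\zeta_+$ and $\check\zeta_+$. For small $h$, these further terms are supported in $[-7d/4,\,d-\ell/2]$. Their densities are $O(\epsilon)$, while the density of $B$ is bounded below on that interval. The negative part of $\zeta_+$ is supported in $[d-2h,d-h]$. Its density is $O(\epsilon h^{r_1-1})$, while that of $B$ is at least $h^{r_1-1}/C$ there. For $\epsilon$ small we therefore have
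$$R_1\ge\tfrac14B+\tfrac12\,\zeta_+|_{[d,d+h]}.$$

So $R_0$ and $R_1$ are probability laws, with endpoints $(-2d,d)$ and $(-2d,d+h)$. Each has mass at least $t^{r_0}/C$ within distance $t\le1$ of its left endpoint, and at least $t^{r_1}/C$ within distance $t\le1$ of its right endpoint. For the right endpoint of $R_1$, use $\zeta_+$ when $t\le2h$ and $B$ otherwise. Also $\|R_i^{(s)}\|_{TV}\le C$, because $\|\nu\|_{TV}$ is bounded.

*(iii) Two models.* Put $N_0=\Gamma_b*(\delta_0+\nu)$. By (A.6), this is a symmetric probability law for $\epsilon$ small. It satisfies (K.1) for $M$ large, since $\delta_0+\nu$ has a convolution inverse of total variation at most 2.

If $a\le\rho$, take $N_1=\Gamma_b$, and let $Q_0$ and $Q_1$ be $R_0$ and $R_1$ shifted by $2d$.

If $a>\rho$, let $W=\frac23\delta_0+\frac16(\delta_{-h}+\delta_h)$, whose convolution inverse has total variation at most 3. Take $N_1=\Gamma_b*W$, and let $Q_0$ and $Q_1$ be $\check R_0*W$ and $\check R_1$ shifted by $d+h$.

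In both cases $Q_0,Q_1\in\mathcal Q$ and $N_0,N_1\in\mathcal N_b$ for suitable $c,L,M$, and the two frontiers differ by $h$. Let $P_i=Q_i*N_i$ and $f=\gamma*B*\nu$. By (A.7), the density of $P_0-P_1$ is a translate of $f/2$ in the first case, and of $W*\check f/2$ in the second. The density of $P_1$ is at least $\gamma/C$. By (A.6) and Jensen's inequality,
$$\chi^2(P_0,P_1)\le C\int f^2/\gamma .$$

*(iv) The distance.* We have $|\mathcal F\nu(t)|\le Ch^{r_1}|t|^s\min(1,|ht|^J)$. Plancherel's identity gives
$$\int f^2\le Ch^{2r_1}\int(1+|t|)^{-2(b+r_0-s)}\min(1,|ht|^{2J})\,dt\le Ch^{2q-1}.$$
This bounds the integral of $f^2/\gamma$ over $|z|\le2$. For $|z|>2$, write $f=(-\ell)^s\gamma^{(s)}*B*\zeta$ and note that $B*\zeta$ is supported in $[-1,1]$. Taylor's formula, the vanishing moments of $\omega$ and (A.6) yield
$$|f(z)|\le Ch^{r_1+J}\gamma(z)\le Ch^q\gamma(z).$$
Hence $n\chi^2(P_0,P_1)\le Cnh^{2q-1}=C$, which proves the lower bound in (4).

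*(v) Known noise.* Take $h=n^{-1/(2q_0-1)}$. Let $B$ have exponents $(a,\rho)$ on $[-2d,d]$, and define $\zeta_+$ with $\rho$ in place of $r_1$. As in (ii), the laws $B$ and $B+\zeta_+$, shifted by $2d$, belong to $\mathcal Q$, and their frontiers differ by $h$. Apply the computation in (iv) to $f=\gamma*\zeta_+$, whose Fourier transform is at most $Ch^\rho(1+|t|)^{-b}\min(1,|ht|^J)$ in modulus. It gives $\chi^2\le Ch^{2q_0-1}$, which proves the lower bound in (5). ∎

### A.2. Examples

**Example 1.** Laplace noise of any scale $\sigma>0$ satisfies (K.1) with $b=2$, because
$$\frac{1+\sigma^2t^2}{1+t^2}=\sigma^2+\frac{1-\sigma^2}{1+t^2}$$
is the Fourier transform of a finite signed measure. The same holds for a mixture of a Laplace law, with positive weight, and centred Gaussian or Cauchy laws. In that case $(1+t^2)\psi_N(t)$ is a positive constant plus the transform of an integrable function. It never vanishes, so Wiener's lemma provides $\lambda$.

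**Example 2.** In the simulation design of Daouia *et al.* (2020), $(X,Y)$ is uniform on $\{0\le x\le1,\ 0\le y\le2+x\}$. Given $X\le x$, with $0<x\le1$, the output density is constant on $[0,2]$ and decreases linearly to zero on $[2,2+x]$. After rescaling, (H.1) and (H.2) hold with $a=s=1$ and $\rho=2$. The estimator $\widehat\varphi(x)$ therefore converges at the rate $r_n$ under any symmetric noise. Under each noise of Example 1, it converges at the rate $(\log n/n)^{1/7}$.
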